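# Implicit Updates for Online Control with Unbounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for adversarial online control usually require bounded disturbances and cost gradients, and they grow with the horizon even when a benchmark policy is optimal in hindsight. We introduce an implicit controller that solves jointly for its input and for the least favorable effect of future costs. For a known stable linear system, any bounded policy class, arbitrary disturbances and differentiable convex costs, its regret is at most $\mathfrak C^2/(2\beta)+\beta\|\nabla J\|^2/2$. Here $\beta$ is the step-size, $\nabla J$ is the gradient of the total cost in the inputs, and $\mathfrak C$ is a martingale complexity of the system and the class. The first term is exactly minimax for every system, class and step-size. A tuning-free version has regret $O(\|\nabla J\|)$. For smooth costs, this depends only on how far the best benchmark is from the offline optimum. For linear-quadratic control, the smallest additive constant compatible with competitive ratio $1+\mu$ is $(1+o(1))\mathfrak C^2/\mu$ as $\mu\to0$. The scalar case gives sharp worst-case bounds for predicting discounted returns against arbitrary comparison classes, a question raised by Schapire and Warmuth.

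## 1 Introduction

Online control asks a learner to steer a linear system under adversarial disturbances and costs, and to do nearly as well as the best policy in a given class [1]. Without dynamics, this is online convex optimization, where the achievable guarantees are well understood. Mirror descent has regret at most $b^2/(2\beta)+(\beta/2)\sum_t\|\nabla c_t\|^2$, with no bound on the gradients, and the best $b$ is governed by a martingale inequality for the class [22]. For smooth costs, one obtains *first-order* bounds, which scale with the loss of the benchmark and not with time [21].

Dynamics obstruct this theory in two ways. First, the gradient with respect to an input depends on all future costs, so it is never fully observed. Without a bound on the disturbances, the unobserved part can be arbitrarily large. Second, the gradients of the stage costs do not vanish along an optimal trajectory, so bounds in terms of them cannot detect that a benchmark is nearly optimal. We ask which policy classes admit first-order guarantees under unbounded disturbances, and exactly what the dynamics add to the constant. We answer both questions with an implicit update.

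### 1.1 Related Literature

**Online Control.** Regret of order $\sqrt T$, up to logarithms, was established in [1] for bounded disturbances and convex costs with bounded gradients. The dependence on the memory of the system was refined in [12], and bounds that adapt to the stage gradients appear in [14]. For known quadratic costs and bounded disturbances, [7] obtains $O(\log^3T)$ regret against linear controllers. Regret and competitive ratio are combined in [8], and unbounded *stochastic* noise is treated in [10].

Two works are closest to ours in covering general policy classes. Bhatia and Sridharan [4] bound regret by a sequential Rademacher complexity plus a stability term. Xu [24] reduces control with bounded disturbances to online learning over counterfactual trajectories. Under further assumptions, that reduction is tight up to a system-dependent factor.

**Worst-Case Prediction of Returns.** Schapire and Warmuth [19] extended the worst-case regression bounds of [5] to discounted returns, for Euclidean linear predictors. They asked about other comparison classes, multiplicative updates, and learners that act on their environment. Later analyses through Bellman residuals [13, 23] give competitive ratios bounded away from one.

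**Techniques.** Our general potential is Pisier's renorming construction [16], used in online learning in [6, 22]. Minimizing a worst-case potential follows the relaxation approach of [17]. Maximizing over an unobserved quantity is classical in $H_\infty$ control [3]. Implicit online updates are studied in [11], and our step-size rule is modeled on scale-free learning [15]. Completing the square around the offline controller is taken from [7, 9].

### 1.2 Contributions

Our key observation is that a suitable potential is concave in the one vector through which the future affects all past gradients. As a result, an adversary gains nothing by overlapping the effects of different costs, and isolated impulses are the worst case. This gives the following results.

- We determine the exact minimax trade-off between regret and $\|\nabla J\|^2$ for every stable system and bounded policy class (Theorem 4.3).
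- We give a tuning-free controller with regret $O(\|\nabla J\|)$, and characterize the classes for which one exists (Theorem 4.4). For smooth costs, it has horizon-free first-order regret (Corollary 4.5).
- We find the sharp leading constant for linear-quadratic control with unbounded disturbances (Theorem 4.6).
- We evaluate the constant for finite and linear classes, and for return prediction with any bounded class (Section 5).

## 2 Online Control with Unbounded Disturbances

**Problem Formulation.** The state $x_t\in\mathbb R^n$ evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,$$
with $A$ and $B$ known. In round $t$, the controller sees $x_t$ and a context $z_t\in\mathcal Z$, and chooses $u_t\in\mathbb R^m$. It then sees a differentiable convex function $c_t$ and pays $c_t(x_{t+1})+\frac\kappa2\|u_t\|^2$, where $\kappa\ge0$ is known. The sequence $(z_t,w_t,c_t)$ is arbitrary. A benchmark policy $f\in\mathcal F$ plays $f(z_t)$.

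**Assumption 2.1.** The spectral radius of $A$ is less than one, and $B\neq0$. For some $0<D<\infty$, we have $\|f(z)\|\le D$ for all $f$ and $z$. There is an idle context $\varnothing$ with $f(\varnothing)=0$ for all $f$.

The upper bounds extend to the usual variants of this model. A stabilizing feedback can be absorbed into $A$. A cost $c_t(x_t,u_t)$ becomes a function of the next state once $(x_t,u_t)$ is appended to that state, so $\kappa=0$ already covers general convex costs. An idle context can always be adjoined. Taking $z_t$ to be the history covers any causal policies whose counterfactual inputs are bounded.

**The Total Gradient.** As in regret-optimal control [18], the system has been at rest since the remote past, and the offline optimum may act before round 1. For square-summable $u=(u_s)_{s\le T}$, put $x_1=\sum_{s\le0}A^{-s}Bu_s$ and
$$J(u)=\sum_{t=1}^Tc_t(x_{t+1})+\frac\kappa2\sum_{s\le T}\|u_s\|^2,\qquad J^\star=\inf_uJ(u).$$
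For $s\le0$, the context is idle and the controller plays $0$. We also write $f$ for the sequence $(f(z_s))_{s\le T}$. Norms and inner products of sequences are those of $\ell_2$. The regret is
$$\mathrm{Reg}_T=J(u)-\inf_{f\in\mathcal F}J(f).$$
It is unaffected by the convention about the past.

Let $r_t=-\nabla c_t(x_{t+1})$ along the controller's trajectory, with $r_s=0$ for $s\le0$. By the chain rule, $e=-\nabla J(u)$ satisfies
$$e_s=B^\top g_s-\kappa u_s,\qquad g_s=r_s+A^\top g_{s+1},\qquad g_{T+1}=0. \tag{1}$$
We call $g_s$ the *costate* and abbreviate $\nabla J(u)$ to $\nabla J$. Convexity gives
$$\mathrm{Reg}_T\le\sup_{f\in\mathcal F}\langle e,f-u\rangle. \tag{2}$$

**Stage Gradients Can Be Much Larger.** Take $\kappa=0$, $x_{t+1}=(u_t,u_{t-1}+2)$ and $c_t(x)=\|x\|^2/2$. The inputs $u_1=\dots=u_T=-1$ are optimal apart from boundary effects. They have $\|\nabla J\|^2=5$, while $\sum_t\|r_t\|^2\ge2T$. A first-order bound must exploit this cancellation between rounds.

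## 3 The Implicit Controller

For $p\in\mathbb R^n$, define
$$a_k(p)=B^\top(A^\top)^kp,\qquad |p|^2=\sum_{k\ge0}\|a_k(p)\|^2 .$$
Thus $|\cdot|$ is the seminorm of the controllability Gramian. A *score* is a finite sum of functions on $\mathcal F$ of the form $f\mapsto\langle a,f(z)\rangle$.

**Definition 3.1 (Impulse).** An impulse is a vector $p\in\mathbb R^n$ together with a finite list of contexts $\zeta_0,\dots,\zeta_{\ell-1}$. Its energy is $|p|^2$, and its score is
$$\nu(f)=\sum_{k<\ell}\langle a_k(p),f(\zeta_k)\rangle .$$

The score is the gain of $f$ when it sees $\zeta_{\ell-1},\dots,\zeta_0$ and then faces the single cost $-\langle p,x\rangle$.

**Definition 3.2 (Potential).** A real convex function $\Phi$ on scores is a potential with constant $b$ if the following hold for all scores $\xi,\xi'$.

- **(P1)** $\sup_f\xi(f)\le\Phi(\xi)$, and $\Phi(0)\le b^2/2$.
- **(P2)** $\Phi(\xi+\xi')\le\Phi(\xi)+\sup_f\xi'(f)$.
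- **(P3)** $\Phi(\xi+\nu)+\Phi(\xi-\nu)-2\Phi(\xi)\le|p|^2$ for every impulse.

In round $t$, the controller knows $r_s$ for all $s<t$. Given a candidate input $u_t$ and a hypothesis $g_t=g$, recursion (1) determines $e_s$ for every $s\le t$. Denote these vectors by $e_s^t(g)$, and set
$$\xi_t(g)(f)=\sum_{s\le t}\langle e^t_s(g),f(z_s)\rangle,\qquad Q_t(g)=\sum_{s\le t}\|e_s^t(g)\|^2,$$
$$\Gamma_t^\beta(g)=\frac1\beta\Phi\big(\beta\xi_t(g)\big)-\sum_{s\le t}\langle e_s^t(g),u_s\rangle,\qquad \Psi_t^\beta(g;u_t)=\Gamma_t^\beta(g)-\frac\beta2Q_t(g).$$

Let $\mathcal U_t$ be the closed convex hull of $\{f(z_t):f\in\mathcal F\}$. The update is
$$u_t\in\operatorname*{arg\,min}_{u\in\mathcal U_t}\ \sup_{g\in\mathbb R^n}\Psi_t^\beta(g;u). \tag{3}$$
It is implicit because $\Psi_t^\beta$ already contains the gradient of round $t$, and the input and the costate are determined together. Write $M_t(\beta)=\sup_g\Psi_t^\beta(g;u_t)$ for the input actually played.

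**Lemma 3.3.** Let $\beta>0$ and $\beta\kappa\le2$. For any earlier inputs, $\Psi_t^\beta$ is concave in $g$ and convex in $u$. The minimum in (3) is attained, and every minimizer satisfies $M_t(\beta)\le M_{t-1}(\beta)$.

> **Algorithm 1: Implicit controller**
>
> **Input:** a potential $\Phi$ and a rule for the step-sizes $\beta_t$.
>
> For $t=1,2,\dots$:
> 1. Observe $z_t$.
> 2. Play a solution $u_t$ of (3) with $\beta=\beta_t$.
> 3. Observe $r_t=-\nabla c_t(x_{t+1})$.

The history need not be stored. With $\bar x_1^f=0$ and $\bar x^f_{t+1}=A\bar x^f_t+Bf(z_t)$, we have
$$\xi_t(g)(f)=\langle g,\bar x_{t+1}^f\rangle+\sum_{s<t}\langle r_s,\bar x_{s+1}^f\rangle-\kappa\sum_{s\le t}\langle u_s,f(z_s)\rangle .$$
The sum involving the controller's own inputs has the same form, and
$$Q_t(g)=Q_{t-1}(r_{t-1}+A^\top g)+\|B^\top g-\kappa u_t\|^2. \tag{4}$$
For $N$ policies and the potential in Section 5.1, each round is therefore a convex-concave problem in $m+n$ variables. The time and memory needed to evaluate its objective are linear in $N$ and independent of $t$.

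## 4 Theoretical Analysis

Assumption 2.1 is in force throughout. All proofs are in the appendices.

**Definition 4.1 (Impulse Complexity).** Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. An *impulse tree* is a finite sequence of impulses in which the $j$th, with vector $p_j$ and score $\nu_j$, is a function of $\sigma_1,\dots,\sigma_{j-1}$. The impulse complexity $\mathfrak C\in[0,\infty]$ is the least constant such that every impulse tree satisfies
$$\mathbb E\sup_{f\in\mathcal F}\sum_j\sigma_j\nu_j(f)\le\mathfrak C\Big(\mathbb E\sum_j|p_j|^2\Big)^{1/2}.$$

**Lemma 4.2.** If $\mathfrak C<\infty$, there is a potential with constant $\mathfrak C$. Every potential has constant $b\ge\mathfrak C$.

**Convex Costs.** We first treat a constant step-size. Define
$$V(\beta)=\inf_{\text{controllers}}\ \sup_{T,\,(z_t,w_t,c_t)}\Big\{\mathrm{Reg}_T-\frac\beta2\|\nabla J\|^2\Big\}.$$
The infimum is over all deterministic causal controllers, which may know $T$ and may play outside $\mathcal U_t$. Our lower bounds average over finitely many fixed sequences, so they also hold in expectation for randomized controllers.

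**Theorem 4.3.**

(i) Let $\Phi$ have constant $b$, and let $\beta_t=\beta>0$ with $\beta\kappa\le2$. On every sequence and for every $T$, Algorithm 1 satisfies
$$\mathrm{Reg}_T\le\sup_f\langle e,f-u\rangle\le\frac{b^2}{2\beta}+\frac\beta2\|\nabla J\|^2 .$$

(ii) If $\kappa=0$, then for every $\beta>0$, whether or not $\mathfrak C$ is finite,
$$V(\beta)=\frac{\mathfrak C^2}{2\beta}.$$

We next remove the choice of step-size. Let $\omega$ be the least constant such that every impulse satisfies
$$\sum_{k<\ell}\ \sup_{f,f'\in\mathcal F}\langle a_k(p),f(\zeta_k)-f'(\zeta_k)\rangle\le\omega|p| .$$
Lemma C.3 shows that $\omega\le4m\mathfrak C$. When $\kappa=0$, the quadratic $Q_t$ is known before $u_t$ is chosen. So is its minimum $q_t=\min_gQ_t(g)$, which is a lower bound on $\|\nabla J\|^2$.

**Theorem 4.4.** Let $\kappa=0$, and let $\Phi$ have constant $b>0$. Run Algorithm 1 with
$$\beta_t=\sqrt{\frac{b^2+\omega^2}{2q_t}},$$
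playing any point of $\mathcal U_t$ while $q_t=0$. On every sequence and for every $T$,
$$\mathrm{Reg}_T\le\sqrt{2(b^2+\omega^2)}\;\|\nabla J\| .$$
Conversely, a guarantee $\mathrm{Reg}_T\le c\|\nabla J\|$ requires $c\ge\mathfrak C$. Hence such a guarantee is possible if and only if $\mathfrak C<\infty$.

Let $h=\max_{\vartheta\in\mathbb R}\|(\mathrm e^{\mathrm i\vartheta}I-A)^{-1}B\|$ be the $\ell_2$ gain from inputs to states.

**Corollary 4.5.** Suppose also that every $\nabla c_t$ is $L$-Lipschitz and that $J^\star>-\infty$. The controller of Theorem 4.4 satisfies
$$\sqrt{J(u)-J^\star}\le\inf_{f\in\mathcal F}\sqrt{J(f)-J^\star}+2h\sqrt{L(b^2+\omega^2)} .$$

**Linear-Quadratic Control.** The lower bound in Theorem 4.3 uses adversarial costs. The constant $\mathfrak C$ is also sharp when the cost is a fixed quadratic. Consider a stabilizable plant $x_{t+1}=A_0x_t+B_0v_t+w_t$, with $B_0\ne0$ and stage cost $x_t^\top R_xx_t+v_t^\top R_vv_t$, where $R_x,R_v\succ0$. Let $P\succ0$ be the stabilizing solution of the discrete algebraic Riccati equation. The terminal cost is $x_{T+1}^\top Px_{T+1}$, the optimal cost of returning to rest. Put
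$$\Sigma=R_v+B_0^\top PB_0,\quad K=\Sigma^{-1}B_0^\top PA_0,\quad A=A_0-B_0K,\quad B=B_0\Sigma^{-1/2},$$
and parametrize inputs as $v_t=-Kx_t+\Sigma^{-1/2}u_t$. Policies and $\mathfrak C$ refer to this pair $(A,B)$.

Let $E(u)$ be the total cost minus the offline optimum. The additive constant needed for competitive ratio $1+\mu$ is
$$\alpha(\mu)=\inf_{\text{controllers}}\ \sup_{T,\,(z_t,w_t)}\Big\{E(u)-(1+\mu)\inf_{f\in\mathcal F}E(f)\Big\}.$$

**Theorem 4.6.** For every such plant and policy class,
$$\alpha(\mu)\le\Big(1+\frac1\mu\Big)\mathfrak C^2\quad\text{for all }\mu>0,\qquad\qquad\lim_{\mu\downarrow0}\mu\,\alpha(\mu)=\mathfrak C^2 .$$

**Remark 4.7.** These results compare with earlier bounds as follows.

- The upper bounds involve neither $T$ nor the size of the disturbances. If $\kappa=0$ and $\|\nabla c_t\|\le G$, then $\|\nabla J\|\le hG\sqrt T$, and tuning $\beta$ gives the usual $\sqrt T$ rate with constant $\mathfrak ChG$. Corollary 4.5 gives bounded regret whenever some benchmark has bounded excess cost.
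- The characterization in [24] assumes bounded disturbances and holds up to a system-dependent factor. For the criterion studied here, Theorem 4.3 needs no such bound and loses no factor.
- Polylogarithmic bounds such as [7] are incomparable with ours. They are better when disturbances are bounded, the class is low-dimensional, and every benchmark is far from the offline optimum.

## 5 Examples

### 5.1 The Price of Dynamics

Let $\tau(\mathcal F)$ be the impulse complexity for $A=0$ and $B=I_m$. This is the constant of online learning without dynamics. Define
$$\Lambda=\sup_{|p|\le1}\sum_{k\ge0}\|a_k(p)\| .$$
It is finite because the sum and $|p|$ are seminorms on $\mathbb R^n$ with the same kernel. Note that $\omega\le2\Lambda D$.

**Proposition 5.1.**

(a) Every class satisfies $\mathfrak C\le\Lambda\tau(\mathcal F)$. For the scalar system $A=\gamma\in[0,1)$, $B=1$, equality holds and $\Lambda^2=(1+\gamma)/(1-\gamma)$.

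(b) If $|\mathcal F|=N$, then
$$\Phi(\xi)=\Lambda^2D^2\ln\sum_f\exp\{\xi(f)/(\Lambda^2D^2)\}$$
is a potential with constant $\Lambda D\sqrt{2\ln N}$. If a context can be any $N$-tuple of recommended inputs of norm at most $D$, then $\mathfrak C=(1+o(1))\Lambda D\sqrt{2\ln N}$ as $N\to\infty$.

(c) Let $\mathcal F=\{z\mapsto\Theta z:\|\Theta\|_F\le1\}$, with contexts in the unit ball of a nonzero Hilbert space. Then
$$\mathfrak C=\sup_{\text{impulses},\ |p|\le1}\Big\|\sum_{k<\ell} a_k(p)\zeta_k^\top\Big\|_F,$$
which equals $\Lambda$ when $m=1$. A potential with this constant is
$$\Phi(\xi)=\max_{\|\Theta\|_F\le1}\big\{\xi(\Theta)+\tfrac12\mathfrak C^2(1-\|\Theta\|_F^2)\big\}.$$

For $N$ policies, Theorem 4.4 thus gives $\mathrm{Reg}_T\le2\Lambda D\sqrt{\ln N+2}\,\|\nabla J\|$. With unrestricted recommendations, this is within a factor $\sqrt2+o(1)$ of the best possible constant for every system.

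### 5.2 Discounted Returns

In the model of [19], a learner sees $z_t$, predicts $u_t\in\mathbb R$, and then sees a reward $r_t$. The target is $y_t=\sum_{k\ge0}\gamma^kr_{t+k}$, and the only restriction on the rewards is that this series converges. The loss is $\mathcal L_T(u)=\sum_{t=1}^T(y_t-u_t)^2$.

**Corollary 5.2.** For every real-valued class $\mathcal F$ as in Assumption 2.1 and every $\mu>0$, some learner guarantees, for all $T$,
$$\mathcal L_T(u)\le(1+\mu)\inf_f\mathcal L_T(f)+\Big(1+\frac1\mu\Big)\frac{1+\gamma}{1-\gamma}\,\tau(\mathcal F)^2 .$$
For every such class, $\mu$ times the best possible additive constant tends to $\frac{1+\gamma}{1-\gamma}\tau(\mathcal F)^2$ as $\mu\downarrow0$.

For example, take linear predictors on $\mathbb R^d$ with $\ell_1$ norm at most $U$, and contexts with $\|z\|_\infty\le X$. Scores are maximized at the $2d$ vertices of the $\ell_1$ ball. The exponential potential on these vertices gives a multiplicative-weights learner, with $2U^2X^2\ln(2d)$ in place of $\tau(\mathcal F)^2$.

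## 6 Conclusion

One quantity, the impulse complexity, gives the exact minimax constant for convex costs and the sharp leading constant for quadratic costs under unbounded disturbances. An implicit update attains both. Three questions remain open. Theorem 4.6 is sharp only as $\mu\downarrow0$. Theorem 4.4 determines the tuning-free constant only within a factor of $6m$ in general. Finally, the potential of Lemma 4.2 need not be efficiently computable for an arbitrary class.

## Appendix A: List of notations

- $r_s$, $g_s$, $e_s$: negative stage gradient, costate and negative total gradient, related by (1).
- $a_k(p)=B^\top(A^\top)^kp$ and $|p|^2=\sum_{k\ge0}\|a_k(p)\|^2$.
- $e_s^t(g)$: the value of $e_s$ if $g_t=g$.
- $\xi_t$, $Q_t$, $\Gamma_t^\beta$, $\Psi_t^\beta$, $M_t$: defined in Section 3, also for $t=0$.
- $S=\mathbb E\sup_f\sum_j\sigma_j\nu_j(f)$ and $W=\mathbb E\sum_j|p_j|^2$, for a given impulse tree. Since $W=0$ forces $S=0$, the complexity $\mathfrak C$ is the supremum of $S/\sqrt W$ over trees with $W>0$.

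## Appendix B: Theoretical results

### B.1 Proof of Lemma 3.3

We use Sion's theorem [20] in the following form. If $\mathcal U$ is compact and convex, and $\Psi$ is continuous on $\mathbb R^n\times\mathcal U$, concave in $g$ and convex in $u$, then $\min_u\sup_g\Psi=\sup_g\min_u\Psi$.

Continuity of $\Psi_t^\beta$ follows from (P2) and $\|f(z)\|\le D$.

*Concavity in $g$.* By (1),
$$e_s^t(g\pm p)=e_s^t(g)\pm a_{t-s}(p). \tag{5}$$
Hence $\beta\xi_t(g\pm p)=\beta\xi_t(g)\pm\nu$, where $\nu$ is the score of the impulse with vector $\beta p$ and contexts $z_t,\dots,z_1$. The second term of $\Gamma_t^\beta$ is affine in $g$, so (P3) gives
$$\Gamma_t^\beta(g+p)+\Gamma_t^\beta(g-p)-2\Gamma_t^\beta(g)\le\beta|p|^2 .$$
The same second difference of $\frac\beta2Q_t$ equals $\beta|p|^2$. Thus $\Psi_t^\beta$ is midpoint concave and continuous in $g$, and hence concave.

*Convexity in $u$.* The term $\Phi(\beta\xi_t)/\beta$ is a convex function of an affine function of $u$. The remaining terms are quadratic in $u$, with leading part $\kappa(1-\beta\kappa/2)\|u\|^2\ge0$.

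*Descent.* Fix $g$ and put $g'=r_{t-1}+A^\top g$. Then $e_s^t(g)=e_s^{t-1}(g')$ for $s<t$. Let $u$ maximize $\langle B^\top g,u\rangle-\frac\kappa2\|u\|^2$ over $\mathcal U_t$. With $\varepsilon=B^\top g-\kappa u=e_t^t(g)$, first-order optimality gives $\sup_f\langle\varepsilon,f(z_t)\rangle\le\langle\varepsilon,u\rangle$. By (P2),
$$\frac1\beta\Phi(\beta\xi_t(g))\le\frac1\beta\Phi(\beta\xi_{t-1}(g'))+\langle\varepsilon,u\rangle .$$
So $\Gamma_t^\beta(g)\le\Gamma_{t-1}^\beta(g')$, while $Q_t(g)\ge Q_{t-1}(g')$ by (4). Therefore $\min_u\Psi_t^\beta(g;u)\le M_{t-1}(\beta)$ for every $g$. Sion's theorem completes the proof. ∎

### B.2 Proof of Main Theorems

**Proof of Theorem 4.3.** (i) We have $\Psi_0^\beta(g)=\Phi(0)/\beta-\beta|g|^2/2$, so $M_0(\beta)\le b^2/(2\beta)$. Lemma 3.3 and (P1) then give, for every $g$ and $f$,
$$\sum_{s\le T}\langle e_s^T(g),f(z_s)-u_s\rangle\le\Gamma_T^\beta(g)\le\frac{b^2}{2\beta}+\frac\beta2Q_T(g). \tag{6}$$
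The true costate is $g_T=r_T$. At this point $e_s^T(r_T)=e_s$ and $Q_T(r_T)=\|\nabla J\|^2$. Together with (2), this proves (i).

(ii) The upper bound follows from (i) and Lemma 4.2. For the lower bound, fix a tree with $S,W>0$ and take the random sequence of Lemma C.1, with parameters $\lambda,\eta>0$. Set $w_t=0$ and $c_t(x)=-\langle r_t,x\rangle$. Then $J(u)=-\langle y,u\rangle$ for every input sequence, so $\nabla J=-y$. Every controller therefore satisfies
$$\mathbb E\Big[\mathrm{Reg}_T-\frac\beta2\|\nabla J\|^2\Big]\ge\lambda S-\eta-\frac\beta2\lambda^2W .$$
Choosing $\lambda=S/(\beta W)$ and letting $\eta\downarrow0$ gives $V(\beta)\ge S^2/(2\beta W)$. Take the supremum over trees. If $\mathfrak C=0$, zero costs show that $V(\beta)\ge0$. ∎

**Proof of Theorem 4.4.** Put $\rho^2=b^2+\omega^2$ and $\theta_t=\sqrt{2q_t}/\rho$, so that $\beta_t=1/\theta_t$ when $q_t>0$. By (4), $q_t$ is nondecreasing, and $q_0=0$. We prove by induction on $t$ that
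$$M_t(1/\theta)\le\tfrac34\rho^2\theta\qquad\text{for all positive }\theta\ge\theta_t. \tag{7}$$

If $q_t=0$, this follows from Lemma C.2(a). Otherwise $t\ge1$, and Lemma 3.3 with the induction hypothesis gives
$$M_t(1/\theta_t)\le M_{t-1}(1/\theta_t)\le\tfrac34\rho^2\theta_t .$$
Since $q_t=\rho^2\theta_t^2/2$, for $\theta\ge\theta_t$ we have
$$\frac{q_t}2\Big(\frac1{\theta_t}-\frac1\theta\Big)=\frac{\rho^2\theta_t}{4\theta}(\theta-\theta_t)\le\frac{\rho^2}4(\theta-\theta_t).$$
Lemma C.2(b) now yields $M_t(1/\theta)\le M_t(1/\theta_t)+\frac34\rho^2(\theta-\theta_t)$, which proves (7).

If $\nabla J=0$, the regret is nonpositive by (2). Otherwise take $\theta=\sqrt2\|\nabla J\|/\rho$. This is at least $\theta_T$, because $q_T\le Q_T(r_T)=\|\nabla J\|^2$. By (2), (P1) and (7),
$$\mathrm{Reg}_T\le\Gamma_T^{1/\theta}(r_T)\le\frac34\rho^2\theta+\frac{\|\nabla J\|^2}{2\theta}=\sqrt2\,\rho\,\|\nabla J\| .$$

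Conversely, $\mathrm{Reg}_T\le c\|\nabla J\|$ implies $V(\beta)\le c^2/(2\beta)$. Theorem 4.3(ii) then gives $c\ge\mathfrak C$. The final equivalence follows from Lemmas 4.2 and C.3. ∎

**Proof of Corollary 4.5.** The linear part of the map from inputs to states has $\ell_2$ operator norm at most $h$, by Parseval's identity. So $\nabla J$ is $Lh^2$-Lipschitz. A gradient step of size $1/(Lh^2)$ then shows that $\|\nabla J\|^2\le2Lh^2(J(u)-J^\star)$.

Write $X^2=J(u)-J^\star$, $Y^2=J(f)-J^\star$ and $c=2h\sqrt{L(b^2+\omega^2)}$, with $X,Y\ge0$. Theorem 4.4 gives $X^2-Y^2\le cX\le c(X+Y)$. Hence $X\le Y+c$. ∎

**Proof of Theorem 4.6.** Let $r_t=-Pw_t$ and $y_s=B^\top g_s$, with $g_s$ as in (1). By Lemma C.4, $E(u)=\|y-u\|^2$.

*Upper bound.* Assume $\mathfrak C<\infty$. The controller recovers $w_t$, and hence $r_t$, from $x_{t+1}$. Run Algorithm 1 with $\kappa=1$, costs $c_t(x)=-\langle r_t,x\rangle$, step-size $\beta=\mu/(1+\mu)$, and the potential of Lemma 4.2. Then $e=y-u$, and
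$$\langle e,f-u\rangle=\|e\|^2-\langle e,y-f\rangle\ge E(u)-\frac{1-\beta}2E(u)-\frac{E(f)}{2(1-\beta)} .$$
By Theorem 4.3(i), the left side is at most $\mathfrak C^2/(2\beta)+\beta E(u)/2$. Rearranging gives
$$E(u)\le\frac{E(f)}{1-\beta}+\frac{\mathfrak C^2}\beta=(1+\mu)E(f)+\Big(1+\frac1\mu\Big)\mathfrak C^2 .$$

*Lower bound.* Zero disturbances and idle contexts give $\alpha(\mu)\ge0$, which settles the case $\mathfrak C=0$. Otherwise fix a tree with $S,W>0$. Take the sequence of Lemma C.1 and set $w_t=-P^{-1}r_t$. Every controller satisfies
$$\mathbb E\,E(u)=\lambda^2W+\mathbb E\|u\|^2\ge\lambda^2W,\qquad\mathbb E\inf_fE(f)\le\lambda^2W-2(\lambda S-\eta)+H .$$
Choose $\lambda=(1+\mu)S/(\mu W)$ and let $\eta\downarrow0$. This gives
$$\alpha(\mu)\ge\frac{(1+\mu)^2S^2}{\mu W}-(1+\mu)H .$$
Since $H$ does not depend on $\mu$, we obtain $\liminf_{\mu\downarrow0}\mu\alpha(\mu)\ge S^2/W$. Take the supremum over trees. ∎

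### B.3 Proofs for the Examples

**Proof of Proposition 5.1.** (a) For the upper bound, assume $\tau=\tau(\mathcal F)<\infty$. Let $\Phi_0$ be the potential of Lemma 4.2 for $A=0$, $B=I_m$.

Consider an impulse of the given system. Abbreviate $a_k=a_k(p)$ and put $Z=\sum_{k<\ell}\|a_k\|$. If $Z>0$, its score is a convex combination, with weights $\|a_k\|/Z$, of the scores $\langle Za_k/\|a_k\|,f(\zeta_k)\rangle$ over those $k$ with $a_k\ne0$. Each of these has energy $Z^2$ in the system without dynamics. Convexity and (P3) give
$$\Phi_0(\xi+\nu)+\Phi_0(\xi-\nu)-2\Phi_0(\xi)\le Z^2,$$
which also holds when $Z=0$. Hence $\Phi(\xi)=\Lambda^2\Phi_0(\xi/\Lambda^2)$ satisfies
$$\Phi(\xi+\nu)+\Phi(\xi-\nu)-2\Phi(\xi)\le Z^2/\Lambda^2\le|p|^2. \tag{8}$$
It inherits (P1) and (P2), with constant $\Lambda\tau$. Lemma 4.2 gives $\mathfrak C\le\Lambda\tau$.

In the scalar case, $|p|^2=p^2/(1-\gamma^2)$ and $(\sum_k\|a_k(p)\|)^2=p^2/(1-\gamma)^2$, which gives $\Lambda$. Given a tree without dynamics, replace each impulse $(p;\zeta)$ by the vector $(1-\gamma)p$ with $\ell$ copies of $\zeta$. Scores are multiplied by $1-\gamma^\ell$ and energies by $\Lambda^{-2}$. Letting $\ell\to\infty$ shows that $\mathfrak C\ge\Lambda\tau$.

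(b) Convexity, (P1) and (P2) are immediate. The second derivative of $\Phi$ along $\nu$ is a variance of $\nu(f)$ divided by $\Lambda^2D^2$. Since $\nu(f)^2\le\Lambda^2D^2|p|^2$, (P3) follows.

For the lower bound, choose $p$ and $\ell$ so that $|p|=1$ and $Z$ is close to $\Lambda$. For $\chi\in\{\pm1\}^N$, let policy $i$ recommend $\chi_iDa_k/\|a_k\|$ in context $\zeta_k$, or $0$ if $a_k=0$. The score of policy $i$ is then $ZD\chi_i$.

Use $d$ such impulses with independent uniform vectors $\chi$. Averaged over these vectors, $S/\sqrt W$ equals $ZD$ times the expected maximum of $N$ independent normalized sums of $d$ signs. By the central limit theorem and uniform integrability, this expected maximum tends to that of $N$ independent standard Gaussians as $d\to\infty$. The latter is $(1+o(1))\sqrt{2\ln N}$.

(c) Let $b$ be the stated supremum. An impulse has score $\nu(\Theta)=\langle\Xi,\Theta\rangle$, where $\Xi=\sum_ka_k\zeta_k^\top$. Trees of depth one give $\mathfrak C\ge b$.

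Define $\Phi$ as stated, with $b$ in place of $\mathfrak C$. Convexity, (P1) and (P2) are immediate. If $\Theta_0$ is the maximizer at $\xi$, strong concavity gives
$$\Phi(\xi\pm\nu)\le\Phi(\xi)+\sup_\Theta\Big\{\pm\nu(\Theta)-\frac{b^2}2\|\Theta-\Theta_0\|_F^2\Big\}\le\Phi(\xi)\pm\nu(\Theta_0)+\frac{\|\Xi\|_F^2}{2b^2}.$$
Adding the two inequalities proves (P3), so $\mathfrak C\le b$. For $m=1$, the triangle inequality gives $b\le\Lambda$. Taking each $\zeta_k$ to be $\operatorname{sign}(a_k)$ times a fixed unit vector gives equality. ∎

**Proof of Corollary 5.2.** For the upper bound, assume $\tau<\infty$. Take $A=\gamma$, $B=1$, $\kappa=1$, $\beta=\mu/(1+\mu)$ and the potential in (8). Omit the terms $s\le0$ from $Q_t$.

In Lemma 3.3, this omission affects only the proof of concavity. The second difference of $\frac\beta2Q_t$ is now $\beta p^2\sum_{k<t}\gamma^{2k}$. By (8), that of $\Gamma_t^\beta$ is at most
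$$\frac{\beta p^2}{\Lambda^2}\Big(\sum_{k<t}\gamma^k\Big)^2=\frac{1-\gamma^t}{1+\gamma^t}\,\beta p^2\sum_{k<t}\gamma^{2k}.$$
So concavity persists, and (6) holds with sums over $1\le s\le T$ and $b=\Lambda\tau$. At $g=y_T$ we have $e_s^T(g)=y_s-u_s$. The rearrangement in the proof of Theorem 4.6 gives the upper bound.

The lower bound in that proof uses only the formula $E(u)=\|y-u\|^2$ and Lemma C.1. Apply it with $r_t=0$ for $t>T$. Dropping the terms $s\le0$ subtracts the same nonnegative number from $E(u)$ and every $E(f)$, which can only increase $E(u)-(1+\mu)E(f)$. Finally, $\mathfrak C=\Lambda\tau$ by Proposition 5.1(a). ∎

## Appendix C: Supporting lemmas

**Proof of Lemma 4.2.** Suppose $\mathfrak C<\infty$, and define
$$\Phi(\xi)=\sup_{\text{trees}}\ \mathbb E\Big[\sup_f\Big(\xi+\sum_j\sigma_j\nu_j\Big)(f)-\frac12\sum_j|p_j|^2\Big].$$
This is a supremum of convex functions, and (P2) holds tree by tree. The empty tree gives $\Phi(\xi)\ge\sup_f\xi(f)$. Also,
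$$\Phi(0)\le\sup_{W\ge0}\big(\mathfrak C\sqrt W-W/2\big)=\mathfrak C^2/2 .$$
So (P1) holds and $\Phi$ is finite.

For (P3), take any two trees and pad them to equal depth with zero impulses. Attach them as the two subtrees of a root impulse with score $\nu$. Optimizing over the subtrees gives
$$\Phi(\xi)\ge\tfrac12\Phi(\xi+\nu)+\tfrac12\Phi(\xi-\nu)-\tfrac12|p|^2 .$$

Conversely, let $\Phi$ be any potential with constant $b$. Scale a tree by $\lambda>0$ and apply (P3) at each level. With (P1), this gives $\lambda S\le b^2/2+\lambda^2W/2$. Optimizing over $\lambda$ yields $S\le b\sqrt W$. ∎

The next lemma turns a tree into a sequence of well-separated impulses.

**Lemma C.1.** For every impulse tree there is a constant $H$ with the following property. For all $\lambda,\eta>0$, there are a horizon $T$ and a random sequence $(z_t,r_t)_{t\le T}$, taking finitely many values, such that $y_s=B^\top g_s$ satisfies:

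1. $\mathbb E\langle y,u\rangle=0$ whenever $u_s=0$ for $s\le0$ and each $u_s$ is a function of $z_{\le s}$ and $r_{<s}$.
2. $\mathbb E\|y\|^2=\lambda^2W$.
3. $\mathbb E\sup_f\langle y,f\rangle\ge\lambda S-\eta$, and $\|f\|^2\le H$ for every $f$.

**Proof.** Let the tree have depth $d$ and context lists of length at most $\ell_0$. Extend every list to a common length $\ell\ge\ell_0$ with idle contexts. This changes neither scores nor energies.

Put $T=d\ell$. Writing $\zeta_{j,k}$ for the contexts of impulse $j$, set
$$z_{j\ell-k}=\zeta_{j,k}\quad(0\le k<\ell),\qquad r_{j\ell}=\lambda\sigma_jp_j,$$
and let all other $r_t$ vanish. By (1), $y=\lambda\sum_j\sigma_jy^{(j)}$, where $y^{(j)}_s=a_{j\ell-s}(p_j)$ for $s\le j\ell$ and $y^{(j)}_s=0$ otherwise.

The sequence $y^{(j)}$ and the inputs $u_s$ with $s\le j\ell$ are functions of $\sigma_1,\dots,\sigma_{j-1}$. Hence $\mathbb E[\sigma_j\langle y^{(j)},u\rangle]=0$, which proves the first statement. The terms $\sigma_jy^{(j)}$ are martingale differences in $\ell_2$ with $\|y^{(j)}\|^2=|p_j|^2$, which proves the second.

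For the third, $\langle y^{(j)},f\rangle$ differs from $\nu_j(f)$ by at most $D\sum_{k\ge\ell}\|a_k(p_j)\|$. The $p_j$ take finitely many values and $A$ is stable. So the total error, multiplied by $\lambda$, is at most $\eta$ for large $\ell$. At most $d\ell_0$ contexts are not idle, so $H=d\ell_0D^2$ suffices. ∎

We now bound the effect of lowering the step-size.

**Lemma C.2.** Let $\kappa=0$ and $\rho^2=b^2+\omega^2$, and suppose $u_s\in\mathcal U_s$ for all $s\le t$.

(a) If $q_t=0$, then $M_t(1/\theta)\le\rho^2\theta/2$ for all $\theta>0$.

(b) For $0<\theta\le\theta'$,
$$M_t(1/\theta')\le M_t(1/\theta)+\frac{\rho^2}2(\theta'-\theta)+\frac{q_t}2\Big(\frac1\theta-\frac1{\theta'}\Big).$$

**Proof.** The nonnegative quadratic $Q_t$ has a minimizer $\bar g$, and $Q_t(\bar g+p)=q_t+|p|^2$ by (5). By (P2), (5) and $u_s\in\mathcal U_s$, for every $\beta$,
$$\Gamma_t^\beta(g+p)-\Gamma_t^\beta(g)\le\sup_f\sum_{s=1}^t\langle a_{t-s}(p),f(z_s)-u_s\rangle\le\omega|p|. \tag{9}$$

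(a) Every $e_s^t(\bar g)$ vanishes, so $\Gamma_t^{1/\theta}(\bar g)=\theta\Phi(0)\le\theta b^2/2$. By (9),
$$\Psi_t^{1/\theta}(\bar g+p;u_t)\le\frac{\theta b^2}2+\omega|p|-\frac{|p|^2}{2\theta}\le\frac{\rho^2\theta}2 .$$

(b) Convexity of $\Phi$ gives $\theta'\Phi(\xi/\theta')\le\theta\Phi(\xi/\theta)+(\theta'-\theta)\Phi(0)$. Write an arbitrary point as $\bar g+\theta'p$. Using (9),
$$\Gamma_t^{1/\theta'}(\bar g+\theta'p)\le\Gamma_t^{1/\theta}(\bar g+\theta p)+(\theta'-\theta)\Big(\frac{b^2}2+\omega|p|\Big).$$
The penalties satisfy
$$\frac{Q_t(\bar g+\theta'p)}{2\theta'}=\frac{Q_t(\bar g+\theta p)}{2\theta}+(\theta'-\theta)\frac{|p|^2}2-\frac{q_t}2\Big(\frac1\theta-\frac1{\theta'}\Big).$$
Subtract the second display from the first, use $\omega|p|-|p|^2/2\le\omega^2/2$, and take the supremum over $p$. ∎

The following comparison uses a barycentric spanner [2].

**Lemma C.3.** $\omega\le4m\mathfrak C$.

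**Proof.** A tree of depth one shows that $\nu(f)-\nu(f')\le2\mathfrak C|p|$ for every impulse. Let $\delta=f(z)-f'(z)$. Choose $\zeta_k=z$ when $\langle a_k(p),\delta\rangle>0$, and $\zeta_k=\varnothing$ otherwise. The positive parts of $\langle a_k(p),\delta\rangle$ then sum to at most $2\mathfrak C|p|$. Exchanging $f$ and $f'$ bounds the negative parts. So the absolute values sum to at most $4\mathfrak C|p|$.

This bound extends to the compact closure $\mathcal D$ of the set of all such $\delta$. Choose a basis of $\operatorname{span}\mathcal D$ from $\mathcal D$ with largest absolute determinant. By Cramer's rule, every element of $\mathcal D$ has coordinates in $[-1,1]$ in this basis. Summing the bound over the at most $m$ basis vectors proves the claim. ∎

The last lemma is the known completion of squares [7, 9], in our notation.

**Lemma C.4.** In the linear-quadratic problem, let $r_t=-Pw_t$ and define $g_s$ by (1). Then $E(u)=\sum_{s\le T}\|B^\top g_s-u_s\|^2$.

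**Proof.** Write $\|x\|_P^2=x^\top Px$. For $v=-Kx+\Sigma^{-1/2}u$, the Riccati equation gives
$$x^\top R_xx+v^\top R_vv+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u\|^2 .$$
Let $\mathcal V_s(x)=\|x\|_P^2-2\langle g_s,Ax\rangle$, so that $\mathcal V_{T+1}$ is the terminal cost. Since $g_s=-Pw_s+A^\top g_{s+1}$,
$$\mathcal V_{s+1}(x_{s+1})=\|Ax_s+Bu_s\|_P^2-2\langle g_s,Ax_s+Bu_s\rangle+k_s,$$
where $k_s$ depends only on the disturbances. Therefore
$$x_s^\top R_xx_s+v_s^\top R_vv_s+\mathcal V_{s+1}(x_{s+1})=\mathcal V_s(x_s)+\|B^\top g_s-u_s\|^2+k_s-\|B^\top g_s\|^2 .$$

Sum from a time $s_0\le1$ at which the system is at rest, with $w_s=0$ for $s\le0$. The total cost equals $\sum_{s=s_0}^T\|B^\top g_s-u_s\|^2$ plus a term that does not depend on the inputs. That term is the optimal offline cost from time $s_0$. A controller that is idle before round 1 pays nothing in those rounds. Letting $s_0\to-\infty$ completes the proof. ∎
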